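\documentclass[11pt,a4paper]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{rem}[Def]{Remark}
\newtheorem{lem}[Def]{Lemma}
\newtheorem{prop}[Def]{Proposition}
\newtheorem{cor}[Def]{Corollary}
\newtheorem{thm}[Def]{Theorem}
\newtheorem{ex}[Def]{Example}
\newtheorem{nt}[Def]{Notation}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\T}{\mathbb T}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\md}{\,{\rm d}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Negative Interest Rates and the Optimality of $(s,S)$ Capital Injections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We minimise the expected discounted cost of keeping an insurance company solvent when every capital injection carries a fixed fee. The classical optimality theorems for $(s,S)$ rules require that the discounted fee does not increase in expectation, which fails under a negative interest rate. We find the exact replacement for this condition. Time is either discrete and finite, or continuous with continuous costs of finite variation. An $(s,S)$ rule is optimal, from every starting time and capital, for all c\`adl\`ag surplus processes admitting a finite cost if and only if no delay that is worthwhile for the unit price raises the expected fee. In particular, $(s,S)$ rules are optimal under every short-rate model, as long as the reserve itself does not earn negative interest. If the two rates are right-continuous and can be negative at the same time, a single suitably timed claim destroys their optimality. For deterministic costs in discrete time, the criterion becomes an explicit concave-hull test.

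\vspace{6pt}\noindent{\it 2020 Mathematics Subject Classification:} Primary 93E20; Secondary 60G40, 90B05, 91G05
\end{abstract}

\section{Introduction}
From June 2014 until July 2022 the deposit facility rate of the European Central Bank was below zero. Banks passed this charge on to some corporate clients and spared others, see \cite{abgh}. In such a period a company faces two rates: the market rate at which its shareholders discount, and the deposit rate earned by its reserve. Either of them may be negative.

How should an insurer raise capital in this situation? Eisenberg and Kr\"uhner \cite{ek} consider a Brownian surplus, a zero deposit rate and a market rate switching between two values. They obtain a barrier strategy whose barrier can be strictly positive while the market rate is negative. Xu et al.\ \cite{xxz} derive a similar effect from rising deterministic financing costs in a finite-horizon dividend problem, and Bertucci et al.\ \cite{bll} study stochastic control with a sign-changing discount rate. In \cite{ek} and \cite{xxz} capital can be raised in infinitesimal amounts. An actual share issue, however, carries a fixed fee, as in the market timing model of Bolton et al.\ \cite{bcw}. The natural candidate is then an $(s,S)$ rule: do nothing until the capital is below a trigger $s$, and then raise it to a target $S$.

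The optimality of such rules is the classical theorem of inventory theory, due to Scarf \cite{scarf}. Versions for time-dependent costs and for a Markovian environment were given by Veinott \cite{veinott} and by Sethi and Cheng \cite{sc}. For classes of L\'evy demands in continuous time, see Benkherouf and Bensoussan \cite{bb} and Yamazaki \cite{yam}. In all these results the discounted fee does not increase in expectation. For a constant nominal fee, this says that the interest rate is non-negative. Scarf's induction depends on it, because a $K$-convex function multiplied by a factor greater than one need not be $K$-convex.

Do negative rates destroy the theorem, or only its proof? We answer this by characterising the costs for which the theorem is true. Let $K$ be the discounted fee and $p$ the discounted price of a unit of capital. They are positive adapted processes, assumed in continuous time to be continuous and of finite variation. Call a delay \emph{profitable} if, at every moment before its end, the expected final value of $p$ is below the current one. Theorem \ref{t:main} states:
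\begin{quote}
An $(s,S)$ rule is optimal, from every starting time and capital, for every surplus process admitting a finite expected cost if and only if no profitable delay raises the expected value of $K$.
\end{quote}
The surplus needs neither independent increments nor the Markov property. It may jump in both directions and depend on the costs, and a convex penalty for low capital may be added.

For interest rates the criterion has a simple outcome (Theorem \ref{t:rates}). If the deposit rate is non-negative, it holds however negative the market rate becomes. If both rates are right-continuous and are simultaneously negative with positive probability, it fails on an extension of the probability space. Theorem \ref{t:store} explains this under an integrability and decay assumption: the criterion holds on all extensions exactly when the fee can be \emph{stored}, outside or inside the company. For deterministic costs in discrete time, Theorem \ref{t:hull} gives an explicit test, which is necessary already for independent claims. The necessity statements concern the whole class of surplus processes; a particular surplus may have an optimal $(s,S)$ rule although the criterion fails. Dividends are not considered.

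The proof does not use $K$-convexity. It argues separately below and above the barrier of an optimal stopping problem for one marginal unit of capital. This stopping problem, and the slicing of a strategy into units, come from singular control, see \cite{ks,bk}. The division into two regions resembles the proof in \cite{veinott}, where the dividing level is the myopic one. Snell envelopes were used for non-Markovian impulse control in \cite{dhh}. The failure under two negative rates has a counterpart in the double continuation region of American options \cite{bds}.

Section 2 introduces the model, and Section 3 proves the criterion. In Section 4 we interpret it and apply it to interest rates and to deterministic costs. Two regularity results are proved in the Appendix.

\section{Model Setup}
We work with a filtration $\F$ satisfying the usual conditions. The accumulated net cash flow of the company is a c\`adl\`ag adapted process $X$. The market rate $r$ and the deposit rate $\rho$ are progressive with locally integrable paths. Put
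\[
D_t:=e^{-\int_0^t r_v\md v},\qquad B_t:=e^{\int_0^t\rho_v\md v},\qquad
R_t:=-\frac{X_t}{B_t}-\int_0^t\frac{\rho_vX_v}{B_v}\md v .
\]
We count capital in units of the deposit account $B$. If $Y_t$ units have been paid in up to time $t$, the initial capital included, then the surplus equals $B_t(Y_t-R_t)$. Thus solvency means $Y\ge R$. With a nominal fee $k>0$, an injection of $q$ units at time $t$ has present value $K_t+qp_t$, where
\begin{equation}\label{e:rates}
K_t=kD_t,\qquad p_t=D_tB_t .
\end{equation}
Only $R$, $p$ and $K$ enter the problem, so we formulate it in these terms.

\begin{Def}
The time set $\T$ is $[0,\infty)$ or $\{0,\dots,N\}$. Stopping times take values in $\T\cup\{\infty\}$. In discrete time, $\int_\theta^\tau$ denotes the sum over $t\in\T$ with $\theta\le t<\tau$.

The \emph{costs} $p,K$ are strictly positive adapted processes with deterministic initial values. In continuous time their paths are continuous and of locally finite variation. We set $p_\infty=K_\infty=0$.

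A \emph{company} is a pair $(R,f)$. The requirement $R$ is c\`adl\`ag and adapted, or $R\equiv-\infty$. The penalty $f_t(y)\in[0,\infty)$ is progressive, convex and non-increasing in $y\in\mathbb R$, and $\E\int_0^tf_v(y)\md v<\infty$ for all finite $t$ and $y$.
\end{Def}
The pure capital injection problem is the case $f=0$.

Let $\theta$ be a stopping time and $x\in\mathbb R$. A \emph{strategy from $(\theta,x)$} consists of stopping times $\theta\le\tau_1\le\tau_2\le\dots$ tending to infinity and of $\F_{\tau_n}$-measurable amounts $q_n\in[0,\infty)$ such that
\[
Y_t:=x+\sum_nq_n\one_{\{\tau_n\le t\}}\ge R_t\qquad\text{for all }t\in\T,\ t\ge\theta .
\]
Writing $\E_\theta:=\E[\,\cdot\,|\F_\theta]$, we define its cost and the value function by
\[
C(Y):=\sum_n(K_{\tau_n}+q_np_{\tau_n})+\int_\theta^\infty f_t(Y_t)\md t,\qquad
V_\theta(x):=\essinf_Y\E_\theta[C(Y)] .
\]

\noindent\textbf{Assumption:} Every company considered is well-posed, that is, some strategy from $(0,0)$ has finite expected cost.

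\begin{Def}
An \emph{$(s,S)$ rule} is a pair of progressive processes with values in $[-\infty,\infty]$. Started from $(\tau_0,\xi_0)=(\theta,x)$, it raises the capital to $\xi_{n+1}:=S_{\tau_{n+1}}$ at the time
\[
\tau_{n+1}:=\inf\{t\ge\tau_n:\xi_n<s_t\}.
\]
The rule is \emph{optimal} if, for every $(\theta,x)$, this yields a strategy attaining $V_\theta(x)$.
\end{Def}

\begin{nt}\leavevmode
\begin{itemize}
\item $M_\theta(x)$ is defined like $V_\theta(x)$, but with the restriction $\tau_1=\theta$. Both vanish on $\{\theta=\infty\}$.
\item $T(\theta,x):=\inf\{t\ge\theta:R_t>x\}$ is the deadline for the first injection. Note that $T(\nu,x)=T(\theta,x)$ for $\theta\le\nu\le T(\theta,x)$.
\item $A_t$ is the sum of the total variations of $\log p$ and $\log K$ up to time $t$.
\item $g_t(x)\ge0$ is minus the right derivative of $f_t$ at $x$, so that
\begin{equation}\label{e:sub}
f_t(y)\ge f_t(x)-g_t(x)(y-x),\qquad y\in\mathbb R .
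\end{equation}
In particular, $g_t(x)\le f_t(x-1)$.
\end{itemize}
\end{nt}

Strategies can be pasted along countable $\F_\theta$-measurable partitions. Hence $\varepsilon$-optimal strategies exist, and the values at two stopping times agree wherever these times agree. Relations between random variables are understood almost surely.

\begin{prop}\label{p:dp}
We have $V_\theta(x)\le M_\theta(x)<\infty$, and both are non-increasing in $x$. On $\{\theta<\infty\}$,
\begin{align}
M_\theta(x')&\le M_\theta(x)+p_\theta(x-x'),\qquad x'<x,\label{e:lip}\\
M_\theta(x)&=K_\theta+\inf\{p_\theta(y-x)+V_\theta(y):y\in\Q,\ y>x\vee R_\theta\},\label{e:M}\\
V_\theta(x)&=\essinf_{\theta\le\tau\le T(\theta,x)}\E_\theta\Big[\int_\theta^\tau f_t(x)\md t+M_\tau(x)\Big].\label{e:V}
\end{align}
The family $e^{-A_\theta}M_\theta(x)$ satisfies the supermartingale inequality at stopping times and is bounded by a uniformly integrable martingale.
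\end{prop}
\begin{proof}
Shifting a strategy upwards does not increase its cost, which gives the monotonicity. Enlarging its first injection gives \eqref{e:lip}.

In \eqref{e:M}, the inequality ``$\le$'' is clear. Conversely, a strategy with $\tau_1=\theta$ has $Y_\theta\ge x\vee R_\theta$ and pays at least $K_\theta+p_\theta(Y_\theta-x)$ at time $\theta$. Round $Y_\theta$ strictly upwards to a multiple $y$ of $2^{-n}$. The remaining expected cost is at least $V_\theta(y)$, and $n\to\infty$ gives ``$\ge$''.

Every strategy has $\tau_1\le T(\theta,x)$. Conversely, one may wait until any $\tau\le T(\theta,x)$ and then follow any strategy from $(\tau,x)$. This proves \eqref{e:V}.

Finally, let $\theta\le\theta'$ and let $Y$ be a strategy from $(\theta,x)$ with $\tau_1=\theta$. On $\{\theta'<\infty\}$, merge its injections in $[\theta,\theta']$ into a single one at $\theta'$. The result is a strategy from $(\theta',x)$ with cost at most $e^{A_{\theta'}-A_\theta}C(Y)$. Hence
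\[
e^{-A_{\theta'}}M_{\theta'}(x)\le e^{-A_\theta}\E_{\theta'}[C(Y)] .
\]
Applying $\E_\theta$ and minimising over $Y$ gives the supermartingale inequality. For $\theta=0$, well-posedness provides such a $Y$ with integrable cost. This gives the martingale bound and the finiteness.
\end{proof}

By Proposition \ref{p:version} we can choose c\`adl\`ag versions of $M(x)$ for $x\in\Q$. We extend them to real $x$ by continuity, using \eqref{e:lip}. Taking right limits in $x$ shows that \eqref{e:M} then holds for all real $x$ simultaneously.

\section{The Structure of the Optimal Strategy}
We begin with the condition on the costs.

\begin{Def}
A pair of stopping times $\theta\le\sigma$ is a \emph{profitable delay} if
\[
\E_\nu[p_\sigma]<p_\nu\quad\text{on }\{\nu<\sigma\}
\]
for every stopping time $\nu$ with $\theta\le\nu\le\sigma$. The \emph{waiting condition} is
\begin{equation}\tag{W}\label{W}
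\E_\theta[K_\sigma]\le K_\theta\qquad\text{for every profitable delay }(\theta,\sigma).
\end{equation}
\end{Def}
The event $\{\sigma=\infty\}$ means that the delayed purchase is never made. A delay can therefore be profitable even while $p$ is rising. If $p$ is strictly decreasing, every delay is profitable and \eqref{W} is the classical supermartingale condition.

\subsection{Below and above the barrier}
The least expected cost of one marginal unit at the level $x$, ignoring the fee, is
\[
u_\theta(x):=\essinf_{\theta\le\tau\le T(\theta,x)}\E_\theta\Big[\int_\theta^\tau g_t(x)\md t+p_\tau\Big]\le p_\theta .
\]
It is non-increasing in $x$. We define the \emph{barrier}
\[
b_\theta:=\sup\{x\in\Q:u_\theta(x)=p_\theta\}\ge R_\theta .
\]
It does not depend on $K$ and plays the part of the barrier in \cite{ek}. Below it, less capital can only strengthen the case for an injection. This does not require \eqref{W}.

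\begin{lem}\label{l:below}
Let $x'<x$. On $\{\theta<\infty,\ u_\theta(x)=p_\theta\}$ we have $u_\theta(x')=p_\theta$ and
\[
M_\theta(x')=M_\theta(x)+p_\theta(x-x').
\]
On this event, $V_\theta(x)=M_\theta(x)$ implies $V_\theta(x')=M_\theta(x')$.
\end{lem}
\begin{proof}
The first claim follows from the monotonicity of $u$. Let $Y$ be a strategy from $(\theta,x')$. Then $Y\vee x$ is a strategy from $(\theta,x)$ with the same dates, some amounts possibly being zero. For $z\in(x',x)$ put $\sigma(z):=\inf\{t\ge\theta:Y_t>z\}$. Since $Y\ge R$, we have $\sigma(z)\le T(\theta,x)$. Moreover,
\[
(x-Y_t)^+=\int_{x'}^x\one_{\{t<\sigma(z)\}}\md z .
\]
Together with \eqref{e:sub}, this gives
\[
C(Y)\ge C(Y\vee x)+\int_{x'}^x\Big(\int_\theta^{\sigma(z)}g_t(x)\md t+p_{\sigma(z)}\Big)\md z .
\]
Therefore $V_\theta(x')\ge V_\theta(x)+(x-x')u_\theta(x)$, and the same holds with $M$ in place of $V$. The remaining claims follow from \eqref{e:lip} and $V\le M$.
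\end{proof}

Above the barrier, \eqref{W} allows us to postpone every injection. By \eqref{e:V} and Proposition \ref{p:stop}, $V(x)$ and $u(x)$ have right-continuous versions on $[\theta,T(\theta,x)]$. Define
\[
\tau(\theta,x):=\inf\{t\in[\theta,T(\theta,x)]:V_t(x)=M_t(x)\text{ and }u_t(x)=p_t\}.
\]
Both equalities hold at $T(\theta,x)$. By right-continuity they also hold at $\tau(\theta,x)$.

\begin{lem}\label{l:above}
If \eqref{W} holds, then $\tau(\theta,x)$ attains the infimum in \eqref{e:V}.
\end{lem}
\begin{proof}
Let $\tau^*$ be the first time from $\theta$ on at which $V(x)=M(x)$, and let $\sigma$ be the first time from $\tau^*$ on at which $u(x)=p$. Then $\sigma\le T(\theta,x)$. By Proposition \ref{p:stop}, $\tau^*$ is optimal in \eqref{e:V}, and for every stopping time $\nu\in[\tau^*,\sigma]$,
\begin{equation}\label{e:gain}
\E_\nu\Big[\int_\nu^\sigma g_t(x)\md t+p_\sigma\Big]=u_\nu(x)<p_\nu\quad\text{on }\{\nu<\sigma\}.
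\end{equation}
Since $g\ge0$, each such pair $(\nu,\sigma)$ is a profitable delay. Hence $\E_\nu[K_\sigma]\le K_\nu$.

Take a strategy $Y$ from $(\tau^*,x)$ with $\tau_1=\tau^*$ and $\E_{\tau^*}[C(Y)]<\infty$. Let $Y'$ use the same amounts at the dates $\tau_n\vee\sigma$. Then $Y'=x$ before $\sigma$ and $Y'=Y$ from $\sigma$ on, so $Y'$ is again a strategy. By \eqref{e:sub},
\[
C(Y')\le C(Y)+\sum_n\one_{\{\tau_n<\sigma\}}\Big[K_\sigma-K_{\tau_n}
+q_n\Big(\int_{\tau_n}^\sigma g_t(x)\md t+p_\sigma-p_{\tau_n}\Big)\Big].
\]
The negative terms add up to at most $C(Y)$, so we may take conditional expectations term by term. Given $\F_{\tau_n\wedge\sigma}$, the $n$th summand has non-positive expectation, by \eqref{e:gain} and the inequality for $K$. Minimising over $Y$ yields
\[
\E_{\tau^*}\Big[\int_{\tau^*}^\sigma f_t(x)\md t+M_\sigma(x)\Big]\le M_{\tau^*}(x).
\]
Thus $\sigma$ is optimal in \eqref{e:V} as well. Since also $V_\theta(x)\le\E_\theta[\int_\theta^\sigma f_t(x)\md t+V_\sigma(x)]$, we get $V_\sigma(x)=M_\sigma(x)$. Consequently $\sigma=\tau(\theta,x)$.
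\end{proof}

\subsection{The trigger and the target}
For $x\in\Q$, let $\hat V(x)$ and $\hat u(x)$ be progressive processes which, for every $\theta$, coincide on $[\theta,T(\theta,x))$ with the right-continuous versions above. In discrete time take $V(x)$ and $u(x)$ themselves. In continuous time take $\hat V_t(x):=\limsup_{a\downarrow t,\,a\in\Q}V_a(x)$, and likewise for $\hat u$.

The function $m_t(x):=M_t(x)+p_tx$ is continuous and non-decreasing in $x$, and tends to infinity as $x\to\infty$. With $\sup\emptyset=-\infty$, we define the progressive processes
\begin{equation}\label{e:sS}
\begin{split}
s_t&:=R_t\vee\sup\{x\in\Q:x>R_t,\ \hat V_t(x)=M_t(x),\ \hat u_t(x)=p_t\},\\
S_t&:=\sup\{y:m_t\text{ is constant on }(-\infty,y]\}.
\end{split}
\end{equation}
Note that $R\ge x$ at the time $T(\theta,x)$, if this time is finite. Thus $t\in[\theta,T(\theta,x)]$ and $R_t<x$ imply $t<T(\theta,x)$. In particular, Lemma \ref{l:below} gives
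\begin{equation}\label{e:order}
R_\theta\le s_\theta\le b_\theta\le S_\theta<\infty\quad\text{on }\{\theta<\infty\}.
\end{equation}
For a finite $\F_\theta$-measurable $\xi$ we write $V_\theta(\xi+):=\sup\{V_\theta(y):y\in\Q,\ y>\xi\}$.

\begin{lem}\label{l:step}
Assume \eqref{W} and let $\tau:=\inf\{t\ge\theta:\xi<s_t\}$. Then $S_\tau\ge\xi$ on $\{\tau<\infty\}$, and
\[
V_\theta(\xi+)\ge\E_\theta\Big[\int_\theta^\tau f_t(\xi)\md t
+\one_{\{\tau<\infty\}}\big(K_\tau+p_\tau(S_\tau-\xi)+V_\tau(S_\tau+)\big)\Big].
\]
\end{lem}
\begin{proof}
For rationals $y'<y$, Lemma \ref{l:below} applied at the time $\tau(\theta,y)$ shows that $\tau(\theta,y')\le\tau(\theta,y)$. Put $y_n:=2^{-n}(\lfloor2^n\xi\rfloor+1)$ and $\nu_n:=\tau(\theta,y_n)$. These stopping times decrease, and we claim that their limit is $\tau$.

If $\nu_n<\infty$, then $s_{\nu_n}\ge y_n>\xi$. Hence $\tau\le\nu_n$. Conversely, let $t\ge\theta$ and $s_t>\xi$. Then there is a rational $y>\xi$ such that either $R_t>y$, or $R_t<y$ and both equalities in \eqref{e:sS} hold at $(t,y)$. In either case $\tau(\theta,y)\le t$. So $\nu_n\le t$ for large $n$, which proves the claim.

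By Lemma \ref{l:above},
\[
V_\theta(y_n)=\E_\theta\Big[\int_\theta^{\nu_n}f_t(y_n)\md t+M_{\nu_n}(y_n)\Big].
\]
Fatou's lemma, \eqref{e:lip} and the right-continuity of $M$ give
\begin{equation}\label{e:fatou}
V_\theta(\xi+)\ge\E_\theta\Big[\int_\theta^\tau f_t(\xi)\md t+M_\tau(\xi)\Big].
\end{equation}

Now work on $\{\tau<\infty\}$. By Lemma \ref{l:below}, $m_{\nu_n}$ is constant on $(-\infty,y_n]$ for large $n$. Thus $m_\tau$ is constant on $(-\infty,\xi]$. It follows that $S_\tau\ge\xi$ and $m_\tau(\xi)=m_\tau(S_\tau)$. By \eqref{e:M} and \eqref{e:order},
\[
m_\tau(x)=K_\tau+\inf\{p_\tau y+V_\tau(y):y\in\Q,\ y>x\}\qquad\text{for }x\ge S_\tau .
\]
Since $m_\tau(x)>m_\tau(S_\tau)$ for every $x>S_\tau$, the infimum for $x=S_\tau$ is approached as $y\downarrow S_\tau$. Hence $m_\tau(\xi)=K_\tau+p_\tau S_\tau+V_\tau(S_\tau+)$. Inserting this into \eqref{e:fatou} completes the proof.
\end{proof}

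We can now prove the main result.

\begin{thm}\label{t:main}
For given costs $p,K$ on a given filtered probability space, the following are equivalent.
\begin{enumerate}
\item[(i)] The waiting condition \eqref{W} holds.
\item[(ii)] Every well-posed company has an optimal $(s,S)$ rule.
\item[(iii)] Every company facing a single claim has an optimal $(s,S)$ rule. Here $f=0$ and $R_t=Q\one_{\{t\ge\sigma\}}$ for a constant $Q>0$ and a stopping time $\sigma$.
\end{enumerate}
In this case the rule \eqref{e:sS} is optimal, and its trigger and target enclose the barrier as in \eqref{e:order}.
\end{thm}
\begin{proof}
\underline{(i) implies (ii).} Start the rule \eqref{e:sS} from $(\theta,x)$ and apply Lemma \ref{l:step} successively at the points $(\tau_n,\xi_n)$. The amounts $q_n=\xi_n-\xi_{n-1}$ are non-negative, and for every $j$,
\[
V_\theta(x)\ge V_\theta(x+)\ge\E_\theta\Big[\sum_{n\le j}(K_{\tau_n}+q_np_{\tau_n})+\int_\theta^{\tau_j}f_t(Y_t)\md t\Big].
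\]
Thus $\sum_nK_{\tau_n}<\infty$. As $K$ is locally bounded away from zero, $\tau_n\to\infty$. On $[\tau_n,\tau_{n+1})$ we have $Y_t=\xi_n\ge s_t\ge R_t$. So $Y$ is a strategy, and letting $j\to\infty$ shows that it is optimal.

\underline{(ii) implies (iii).} Such a company is well-posed, since one may inject $Q$ at time zero.

\underline{(iii) implies (i).} Suppose that $(\theta,\sigma)$ is a profitable delay and that $\E_\theta[K_\sigma]>K_\theta$ with positive probability. Replacing $\sigma$ by $\infty$ on $\{K_\sigma>n\}$ leaves the delay profitable. For large $n$ it also preserves the violation, by monotone convergence. We may therefore assume that $K_\sigma$ is bounded.

Choose $q>0$ so small that $\E_\theta[K_\sigma]>K_\theta+qp_\theta$ with positive probability. By Proposition \ref{p:stop} there is a largest stopping time $\alpha$ minimising $\E_\theta[K_\tau+qp_\tau]$ over $\theta\le\tau\le\sigma$. Since $\sigma$ is not a minimiser, $\mathbb P(\alpha<\sigma)>0$. On $\{\alpha<\sigma\}$ we have $\E_\alpha[p_\sigma]<p_\alpha$. Hence there is a constant $Q>q$ for which
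\[
F:=\{\alpha<\sigma,\ \E_\alpha[K_\sigma+Qp_\sigma]<K_\alpha+Qp_\alpha\}
\]
has positive probability. Consider the single claim $Q$ at time $\sigma$.

Let $Y$ be a strategy from $(\alpha,Q-\Delta)$, where $0<\Delta\le Q$. For $z\in(Q-\Delta,Q)$, the time $\sigma(z):=\inf\{t\ge\alpha:Y_t>z\}$ is at most $\sigma$, and
\[
C(Y)\ge\frac1\Delta\int_{Q-\Delta}^Q\big(K_{\sigma(z)}+\Delta p_{\sigma(z)}\big)\md z .
\]
Equality requires that there is no injection or exactly one, of size $\Delta$. It follows that an optimal strategy injects $\Delta$ at a time minimising $\E_\alpha[K_\tau+\Delta p_\tau]$ over $\alpha\le\tau\le\sigma$, and does nothing else.

For $\Delta=q$, such a time is also a minimiser as seen from $\theta$, so it equals $\alpha$ by maximality. For $\Delta=Q$, it is strictly later than $\alpha$ on $F$. Thus, on $F$, the company must inject at once if its capital is $Q-q$, and must wait if its capital is $0$. No $(s,S)$ rule behaves in this way.
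\end{proof}

\section{Interest Rates and the Waiting Condition}
In applications the claims carry randomness which is not visible in the costs. Let $p,K$ be adapted to a filtration $\G$ satisfying the usual conditions. An \emph{extension} is a filtration $\F\supseteq\G$ satisfying the usual conditions, possibly on an enlarged probability space, in which all $\G$-martingales remain martingales. In other words, the additional information does not help to forecast the costs.

\subsection{Storing the fee}
Suppose that the shareholders set the fee $K_t$ aside at time $t$. Money kept at the market rate retains its present value. They may also move money irreversibly into the reserve, where a unit is worth $p$. A \emph{purchase plan from $t$} consists of finitely many dates $t_j\ge t$ in $\T$ and bounded $\G_{t_j}$-measurable amounts $a_j\ge0$. Its gain is
\[
G_v:=\sum_ja_j(p_v-p_{t_j})\one_{\{v>t_j\}},\qquad v\in\T\cup\{\infty\}.
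\]
We call the fee \emph{storable} if, for every $t\in\T$ and $\varepsilon>0$, there is a plan from $t$ such that
\begin{equation}\label{e:store}
\E[K_\tau]\le\E[K_t+G_\tau]+\varepsilon\qquad\text{for all $\G$-stopping times }\tau\ge t .
\end{equation}

\begin{thm}\label{t:store}
Assume that $\E[\sup_t(p_t+K_t)]<\infty$ and, in continuous time, that $p_t,K_t\to0$ as $t\to\infty$. Then every well-posed company on every extension has an optimal $(s,S)$ rule if and only if the fee is storable.
\end{thm}
\begin{proof}
By Theorem \ref{t:main}, we have to show that storability is equivalent to \eqref{W} on every extension.

Let the fee be storable and let $(\theta,\sigma)$ be a profitable delay in an extension $\F$. The $\G$-Snell envelope of $K-G$ is also an $\F$-supermartingale, so \eqref{e:store} holds for $\F$-stopping times. Fix $t$ and $F\in\F_t$ with $F\subseteq\{\theta\le t<\sigma\}$. Put $\tau:=\sigma$ on $F$ and $\tau:=t$ elsewhere. For every plan from $t$,
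\[
\E[G_\tau]=\sum_j\E\big[a_j\one_{F\cap\{\sigma>t_j\}}(\E_{t_j}[p_\sigma]-p_{t_j})\big]\le0 .
\]
Hence $\E[(K_\sigma-K_t)\one_F]\le0$, that is, $\E_t[K_\sigma]\le K_t$ on $\{\theta\le t<\sigma\}$. In discrete time this is \eqref{W}. In continuous time, let $t\downarrow\theta$ along the rationals.

Conversely, suppose that \eqref{e:store} cannot be achieved for some $t$ and $\varepsilon$. A randomised stopping time is a random probability measure on $(\T\cap[t,\infty))\cup\{\infty\}$ with a $\G$-adapted distribution function $\Phi$. We use two known facts.
\begin{itemize}
\item The randomised stopping times form a convex set. It is compact in a topology for which $\Phi\mapsto\E\int H\md\Phi$ is continuous whenever $H$ has continuous paths on this compact time set and $\E\sup|H|<\infty$, see \cite{bc,meyer}.
\item If a function on a product of two convex sets is affine in each variable, and continuous in one variable which ranges over a compact set, then the maximum over this variable and the infimum over the other commute, see \cite{sion}.
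\end{itemize}
They provide a single $\Phi$ with $\E\int(K_v-K_t-G_v)\md\Phi_v\ge\varepsilon$ for all plans. The plans form a cone. Therefore $\E\int K\md\Phi\ge\E[K_t]+\varepsilon$, and $\E\int G\md\Phi\le0$ for all plans. The latter gives
\[
\E\Big[\int_{(v,\infty]}p\md\Phi\,\Big|\,\G_v\Big]\le(1-\Phi_v)p_v,\qquad v\ge t .
\]
Multiply the measure by $1-\delta$ and add the mass $\delta$ at $\infty$. For small $\delta>0$ the new $\Phi$ still satisfies $\E\int K\md\Phi>\E[K_t]$, and the last inequality holds with the additional factor $1-\delta$ on the right.

Let $\Lambda$ be uniform on $(0,1)$ and independent of $\G_\infty$. Put $\sigma:=\inf\{v\ge t:\Phi_v\ge\Lambda\}$, and let $\F$ be the smallest filtration with the usual conditions which contains $\G$ and makes $\sigma$ a stopping time. It is an extension, by the independence of $\Lambda$. On $\{t\le v<\sigma\}$,
\[
\E[p_\sigma|\F_v]=\frac{\E[\int_{(v,\infty]}p\md\Phi\,|\,\G_v]}{1-\Phi_v}\le(1-\delta)p_v .
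\]
By right-continuity the bound holds for all $v\in[t,\sigma)$ simultaneously. So $(t,\sigma)$ is a profitable delay with $\E[K_\sigma]>\E[K_t]$, and \eqref{W} fails.
\end{proof}

\subsection{Negative interest rates}
We return to continuous time and to the costs \eqref{e:rates}. A constant nominal fee can be stored outside the company if $r\ge0$, and inside it if $\rho\ge0$. The next theorem makes this precise, without the assumptions of Theorem \ref{t:store}.

\begin{thm}\label{t:rates}\leavevmode
\begin{enumerate}
\item[(a)] If $\rho\ge0$, then for every market rate $r$ every well-posed company has an optimal $(s,S)$ rule. The same holds for every deposit rate $\rho$ if $r\ge0$.
\item[(b)] Let $r,\rho$ be right-continuous with $\mathbb P(r_t<0,\ \rho_t<0)>0$ for some $t$. Then, on some extension, there is a company facing a single claim which has no optimal $(s,S)$ rule.
\end{enumerate}
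In particular, let the rates be right-continuous and let $\rho$ be negative only when $r$ is. Then $(s,S)$ rules are optimal for all well-posed companies on all extensions if and only if the deposit rate is never negative.
\end{thm}
\begin{proof}
By Theorem \ref{t:main}, it suffices to decide \eqref{W}.

(a) If $\rho\ge0$, then $K/p=k/B$ is non-increasing. For a profitable delay we get, on $\{\theta<\infty\}$,
\[
\E_\theta[K_\sigma]\le\frac{K_\theta}{p_\theta}\,\E_\theta[p_\sigma]\le K_\theta .
\]
If $r\ge0$, then $K$ itself is non-increasing.

(b) Choose $\varepsilon>0$ such that $F:=\{r_t\vee\rho_t<-2\varepsilon\}$ has positive probability. Put $\sigma:=t$ outside $F$. On $F$ define
\[
\eta:=\inf\Big\{v>t:r_v\vee\rho_v>-\varepsilon\text{ or }\int_t^v|r_w|\md w\ge1\Big\}\in(t,\infty).
\]
Let $\gamma:=\frac12((\rho-r)^+-r)$ on $[t,\eta)$ and $\gamma:=0$ elsewhere. On $[t,\eta)$ we have
\[
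(\rho-r)^+<\gamma<-r .
\]
Hence $p\,e^{-\int_t^\cdot\gamma}$ is strictly decreasing on $[t,\eta]$, whereas $Ke^{-\int_t^\cdot\gamma}$ is strictly increasing there.

Let $\chi$ be the first time at which $\int_t^\cdot\gamma$ reaches an independent standard exponential variable. In the extension generated by observing $\chi$ when it occurs, $L_v:=\one_{\{v<\chi\}}e^{\int_t^v\gamma}$ is a bounded martingale. On $F$, set $\sigma:=\eta$ if $\chi>\eta$ and $\sigma:=\infty$ otherwise. Then
\[
p_\sigma=L_\eta\,p_\eta e^{-\int_t^\eta\gamma},\qquad K_\sigma=L_\eta K_\eta e^{-\int_t^\eta\gamma}\qquad\text{on }F .
\]
For a stopping time $\nu\in[t,\sigma]$, optional sampling gives $\E_\nu[p_\sigma]<p_\nu$ on $F\cap\{\nu<\eta\wedge\chi\}$. On the rest of $\{\nu<\sigma\}$ we have $\chi\le\nu$ and $\E_\nu[p_\sigma]=0$. Thus $(t,\sigma)$ is a profitable delay. In the same way, $\E_t[K_\sigma]>K_t$ on $F$.

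For the last statement, note that a right-continuous path which is negative somewhere is negative at a rational time.
\end{proof}

In a Markov-switching model, the rule is described by two numbers for each state.

\begin{cor}\label{c:markov}
Let $(X,J)$ be a Markov additive process in its augmented natural filtration, with $X_0=0$ and a finite-state chain $J$. In state $i$, let the market rate be $r(i)\in\mathbb R$ and the deposit rate $\rho(i)\ge0$. Let $f=0$ and assume well-posedness for every initial state. Then there are constants $0\le s(i)\le S(i)<\infty$ such that it is optimal to raise the surplus to $S(i)$ whenever it falls below $s(i)$ in state $i$. If $r(i)>\rho(i)$, then $s(i)=0$.
\end{cor}
\begin{proof}
Let $\bar V,\bar M,\bar u$ denote $V_0,M_0,u_0$ as functions of the initial surplus and state. Put $U_t:=B_t(x-R_t)$. On $\{\theta<\infty\}$, the strong Markov property gives
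\[
V_\theta(x)=D_\theta\bar V(U_\theta,J_\theta),\quad
M_\theta(x)=D_\theta\bar M(U_\theta,J_\theta),\quad
u_\theta(x)=p_\theta\bar u(U_\theta,J_\theta).
\]
Countable pasting suffices here, because the three functions are monotone in the surplus and so have countably many jumps. By the optional section theorem, the right-hand sides can serve as $\hat V$, $M$ and $\hat u$.

By Lemma \ref{l:below}, the set $\{z:\bar V(z,i)=\bar M(z,i),\ \bar u(z,i)=1\}$ is a half-line containing $(-\infty,0)$. Let $s(i)$ be its endpoint, and let $S(i)$ be the value of $S_0$ in state $i$. Then \eqref{e:sS} reads $s_t=R_t+s(J_t)/B_t$ and $S_t=R_t+S(J_t)/B_t$, which is the stated rule.

If $r(i)>\rho(i)$ and $z>0$, then $p$ decreases strictly until the first switch, and the deadline is strictly positive. Hence $\bar u(z,i)<1$ and $s(i)=0$.
\end{proof}

\begin{ex}
We add a fee $k$ to the model of \cite{ek}. There $X$ is a Brownian motion with drift, $\rho=0$, and $r$ is an independent chain with values $\delta_1\le0<\delta_2$ and switching intensities $\lambda_1,\lambda_2$. If $\delta_1>-\lambda_1\delta_2/(\lambda_2+\delta_2)$, it is shown in \cite{ek} that $\E[D_t]\le ce^{-\beta t}$ for some $c,\beta>0$. Let $T_y$ be the time at which $X$ first reaches $-y$. Injecting one unit at each $T_n$, $n\ge0$, costs at most
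\[
(k+1)\,c\sum_{n\ge0}\E[e^{-\beta T_n}]<\infty .
\]
So Corollary \ref{c:markov} applies, with $s(2)=0$.

Suppose that, starting in state $1$, we have $a:=\E[D_{T_x};T_x<\infty]>1$ for some $x>0$. This is the case in the numerical example of \cite{ek}. Indeed, $a$ is minus the derivative at $x$ of the cost of their minimal-amount strategy, and this cost has slope $-1$ and negative second derivative at zero. We claim that $s(1)>0$ for all large $k$.

If $s(1)=0$, the first injection from $x$ takes place at $T_x$, so the value is at least $ak$. On the other hand, for $k\ge1$, injecting $y$ at once leads to a cost of at most $k+y+k\bar V^{(1)}(y)$, where $\bar V^{(1)}$ is the value in state $1$ for the fee $1$. The tail of the series above shows that $\bar V^{(1)}(y)\to0$. Choosing $y$ with $1+\bar V^{(1)}(y)<a$ gives a contradiction for large $k$. Thus the precautionary reserve of \cite{ek} survives arbitrarily large fees.
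\end{ex}

\subsection{Deterministic costs}
Now let $\T=\{0,\dots,N\}$ and let $p,K$ be deterministic. This covers the inventory model with discounted unit costs $c_t>0$, linear holding costs $h_t\ge0$ and convex shortage costs. Indeed, for a net stock $z$ we have $h_tz^+=h_tz+h_tz^-$. Up to a term independent of the strategy, the first part is absorbed by putting $p_t=c_t+\sum_{l\ge t}h_l$. The second part joins the shortage cost in $f_t$.

Call $j>t$, including $j=\infty$, a \emph{record date after $t$} if $p_j<p_l$ for all $l\in\T$ with $t<l<j$. Let $\Gamma_t$ be the smallest non-decreasing concave function on $[0,\infty)$ with $\Gamma_t(p_j)\ge K_j$ for all record dates $j$ after $t$. Its graph starts at the origin and consists of segments between points $(p_j,K_j)$, followed by a horizontal ray.

\begin{thm}\label{t:hull}
The following are equivalent.
\begin{enumerate}
\item[(i)] $K_t\ge\Gamma_t(p_t)$ for all $t\in\T$.
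\item[(ii)] Every well-posed company, on every filtered probability space, has an optimal $(s,S)$ rule.
\item[(iii)] Every company with $f=0$, whose requirement is a sum of independent non-negative claims with at most two values each, has an optimal $(s,S)$ rule in its natural filtration.
\end{enumerate}
\end{thm}
\begin{proof}
\underline{(i) implies (ii).} We first note that $\Gamma_t\le\Gamma_{t-1}$ on $[0,p_t]$. A record date $j$ after $t$ with $p_j<p_t$ is also one after $t-1$. So the inequality holds at all vertices of $\Gamma_t$ in $[0,p_t)$. At the endpoint we have $\Gamma_t(p_t)\le K_t\le\Gamma_{t-1}(p_t)$. The concavity of $\Gamma_{t-1}$ gives the rest.

Let $(\theta,\sigma)$ be a profitable delay. We show by backward induction that
\[
\E_t[K_\sigma]\le\Gamma_t(\E_t[p_\sigma])\quad\text{on }\{\theta\le t<\sigma\}.
\]
For $t=N$ both sides vanish. Assume the claim for $t$. On $\{\theta\le t-1<\sigma\}$ we then have $\E_t[K_\sigma]\le\Gamma_{t-1}(\E_t[p_\sigma])$. Where $\sigma=t$, this holds because $t$ is a record date after $t-1$. Where $\sigma>t$, it follows from $\E_t[p_\sigma]<p_t$ and the first paragraph. Jensen's inequality completes the induction.

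Consequently $\E_t[K_\sigma]\le\Gamma_t(p_t)\le K_t$ on $\{\theta\le t<\sigma\}$, and Theorem \ref{t:main} applies. Observe that this bound uses (i) only at dates $\ge t$.

\underline{(ii) implies (iii).} Such a company is well-posed, since its requirement is bounded.

\underline{(iii) implies (i).} Let $t$ be the last date at which (i) fails. By the shape of $\Gamma_t$, there are record dates $i<j$ after $t$ and a number $\pi\in(0,1]$ such that
\[
w:=\pi p_i+(1-\pi)p_j<p_t,\qquad\kappa:=\pi K_i+(1-\pi)K_j>K_t .
\]
For $t<l\le i$ we have $p_l\ge p_i$, and $(l,i)$ is a profitable delay. Hence $K_l\ge K_i$ by the observation above. The same holds with $j$ in place of $i$.

Choose $Q$ with $Q(p_i-p_j)\ge K_j$ and $Q(p_t-w)>\kappa+\pi K_j$. Let a claim of size $Q$ occur at date $i$ with probability $\pi$. If $j<\infty$, let another claim of size $Q$ occur at date $j$ with certainty.

Suppose that the company has capital $x\in[0,Q)$ and makes no injection at date $t$. If the claim at $i$ does not occur, the cost is at least $K_j+(Q-x)p_j$. If it occurs, the cost is at least
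\[
K_i+(Q-x)p_i+K_j+Qp_j ,
\]
since either a further fee is paid after date $i$, or the second claim is funded at prices of at least $p_i$. Injecting at the last moment attains both bounds. So the least expected cost of waiting at date $t$ is
\[
\kappa+w(Q-x)+c,\qquad\text{where }c:=\pi(K_j+Qp_j).
\]

Raising the capital to $Q$ at date $t$ leads to the cost $K_t+p_t(Q-x)+c$. For $x$ close to $Q$ this is strictly smaller, so the company must inject. For $x=0$, injecting $a<Q$ at date $t$ costs at least $K_t+p_ta+\kappa+w(Q-a)+c$. Injecting $a\ge Q$ costs at least
\[
p_ta+\pi p_j(2Q-a)^+\ge Q(p_t+\pi p_j).
\]
Both amounts exceed $\kappa+wQ+c$, so the company must wait. Hence no $(s,S)$ rule is optimal.
\end{proof}

\begin{ex}
Let $N=2$, $(p_0,p_1,p_2)=(2,3,1)$ and $(K_1,K_2)=(5,3)$. The test holds at dates $1$ and $2$. The vertices of $\Gamma_0$ are $(0,0)$, $(1,3)$ and $(3,5)$. Thus $(s,S)$ rules are optimal for all companies if and only if $K_0\ge4$, whereas the classical condition asks for $K_0\ge5$. For $K_0=4$, neither $K$ nor $K/p$ is monotone. The fee is stored by buying one unit and keeping the amount $2$ outside the company, which is worth $5$ at date $1$ and $3$ at date $2$.
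\end{ex}

\appendix
\section{Appendix}
Here we prove the two regularity results used above. Neither requires \eqref{W}. In continuous time we localise with $\zeta_l:=l\wedge\inf\{t:A_t\ge l\}$, which increases to infinity.

\begin{prop}\label{p:version}
For every $x$ there is a c\`adl\`ag adapted process which equals $M_\theta(x)$ at every stopping time $\theta$, on $\{\theta<\infty\}$.
\end{prop}
\begin{proof}
Only continuous time needs a proof. Let $\theta_n\downarrow\theta$. We first show that
\begin{equation}\label{e:lsc}
\liminf_nM_{\theta_n}(x)\ge M_\theta(x)\quad\text{on }\{\theta<\infty\}.
\end{equation}
Fix $y\in\Q$ and $l$. On $\{\theta<\zeta_l\}$ put $\nu_n:=\theta_n\wedge T(\theta,y)\wedge\zeta_l$. Since one may wait until the deadline, the sequence
\[
\int_\theta^{\nu_n}f_t(y)\md t+V_{\nu_n}(y)
\]
is a non-negative reversed submartingale, and its terms have conditional expectation at least $V_\theta(y)$ given $\F_\theta$. It is integrable by Proposition \ref{p:dp}. Hence it converges almost surely and in $L^1$ to an $\F_\theta$-measurable limit, which is at least $V_\theta(y)$. As $T(\theta,y)>\theta$ when $y>R_\theta$, we obtain
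\[
\liminf_nV_{\theta_n}(y)\ge V_\theta(y)\quad\text{on }\{\theta<\infty,\ y>R_\theta\}.
\]

Now argue pathwise along a subsequence realising the limit inferior in \eqref{e:lsc}, which we may assume to be finite. Choose $y_n$ attaining the infimum in \eqref{e:M} at $\theta_n$ up to $1/n$. Since $p_{\theta_n}\to p_\theta>0$, the $y_n$ are bounded. Along a further subsequence they converge to some $\bar y\ge x\vee R_\theta$. For rational $y>\bar y$ we eventually have $V_{\theta_n}(y_n)\ge V_{\theta_n}(y)$. Therefore
\[
\liminf_nM_{\theta_n}(x)\ge K_\theta+p_\theta(\bar y-x)+V_\theta(y)\ge M_\theta(x)-p_\theta(y-\bar y).
\]
Letting $y\downarrow\bar y$ proves \eqref{e:lsc}.

By \eqref{e:lsc} and Fatou's lemma, the supermartingale $e^{-A_t}M_t(x)$ has a right-continuous expectation. So $M(x)$ has a c\`adl\`ag modification $\tilde M$, which agrees with $M(x)$ at stopping times with countably many values. For a general $\theta$, take its dyadic approximations from above. Then \eqref{e:lsc} gives $\tilde M_\theta\ge M_\theta(x)$. The supermartingale inequality and Fatou's lemma give the reverse inequality.
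\end{proof}

The next result is applied to $H=M(x)$, $H=p$ and $H=K+qp$.

\begin{prop}\label{p:stop}
Let $H\ge0$ be c\`adl\`ag and adapted with $H_\infty=0$. Assume that $e^{-A}H$ is a supermartingale bounded by a uniformly integrable martingale. Let $\varphi\ge0$ be progressive with $\E\int_0^t\varphi_v\md v<\infty$ for finite $t$. For stopping times $\theta\le\nu\le T$ put
\[
Z_\nu:=\essinf_{\nu\le\tau\le T}\E_\nu\Big[\int_\nu^\tau\varphi_t\md t+H_\tau\Big].
\]
Then $Z$ has a right-continuous version on $[\theta,T]$. The first time $\tau^*\ge\theta$ with $Z=H$ is optimal for $Z_\nu$ whenever $\theta\le\nu\le\tau^*$. If $\varphi=0$, there is a largest optimal time for $Z_\theta$.
\end{prop}
\begin{proof}
We first show that for stopping times $\theta\le\tau_n\uparrow\tau$,
\begin{equation}\label{e:left}
\E_\theta[H_\tau]\le\liminf_n\E_\theta[H_{\tau_n}].
\end{equation}
In discrete time this is Fatou's lemma. In continuous time, the supermartingale property gives $\E_\theta[e^{A_{\tau_n}-A_\tau}H_\tau;\tau<\infty]\le\E_\theta[H_{\tau_n}]$. Since $A$ is continuous, \eqref{e:left} follows by monotone convergence.

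In discrete time the first two claims follow by backward induction. In continuous time we use the classical theorem of optimal stopping, see \cite{elk,kq}. It states that, for a c\`adl\`ag cost of class (D) on a bounded stochastic interval which is lower semicontinuous in expectation along increasing stopping times, the value has a c\`adl\`ag version and the first contact time is optimal.

On $\{\theta<\zeta_l\}$ put $\zeta:=\zeta_l\wedge T$. Let $H'$ equal $H$ before $\zeta$ and $Z_\zeta$ at $\zeta$. By pasting $\varepsilon$-optimal times, the problem on $[\theta,\zeta]$ with $H'$ in place of $H$ has the same value $Z$. Its cost process is c\`adl\`ag and of class (D). As $Z_\zeta\le H_\zeta$, the process $e^{-A}H'$ is a supermartingale on $[\theta,\zeta]$, so \eqref{e:left} holds for $H'$ too. The classical theorem gives the version of $Z$ up to $\zeta$. For $\theta\le\nu\le\tau^*$ it also gives, on $\{\nu<\zeta_l\}$,
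\[
Z_\nu\ge\E_\nu\Big[\int_\nu^{\tau^*\wedge\zeta_l}\varphi_t\md t+H_{\tau^*}\one_{\{\tau^*<\zeta_l\}}\Big].
\]
Letting $l\to\infty$ proves the first two claims.

Finally, let $\varphi=0$ and let $\tau,\tau'$ be optimal for $Z_\theta$. Since $Z_\theta<\infty$ and
\[
H_{\tau\vee\tau'}+H_{\tau\wedge\tau'}=H_\tau+H_{\tau'},
\]
the time $\tau\vee\tau'$ is optimal as well. The essential supremum of all optimal times is therefore an increasing limit of optimal times. It is optimal by \eqref{e:left}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{abgh} Altavilla, C., Burlon, L., Giannetti, M. and Holton, S. (2022). Is there a zero lower bound? The effects of negative policy rates on banks and firms. \emph{J. Financ. Econ.} 144, 885--907.
\bibitem{bk} Baldursson, F.M. and Karatzas, I. (1997). Irreversible investment and industry equilibrium. \emph{Finance Stoch.} 1, 69--89.
\bibitem{bds} Battauz, A., De Donno, M. and Sbuelz, A. (2015). Real options and American derivatives: the double continuation region. \emph{Manag. Sci.} 61, 1094--1107.
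\bibitem{bc} Baxter, J.R. and Chacon, R.V. (1977). Compactness of stopping times. \emph{Z. Wahrsch. Verw. Gebiete} 40, 169--181.
\bibitem{bb} Benkherouf, L. and Bensoussan, A. (2009). Optimality of an $(s,S)$ policy with compound Poisson and diffusion demands: a quasi-variational inequalities approach. \emph{SIAM J. Control Optim.} 48, 756--762.
\bibitem{bll} Bertucci, C., Lasry, J.-M. and Lions, P.-L. (2026). Infinite horizon stochastic optimal control with sign-changing discount factor. arXiv:2607.13547.
\bibitem{bcw} Bolton, P., Chen, H. and Wang, N. (2013). Market timing, investment, and risk management. \emph{J. Financ. Econ.} 109, 40--62.
\bibitem{dhh} Djehiche, B., Hamad\`ene, S. and Hdhiri, I. (2010). Stochastic impulse control of non-Markovian processes. \emph{Appl. Math. Optim.} 61, 1--26.
\bibitem{ek} Eisenberg, J. and Kr\"uhner, P. (2018). The impact of negative interest rates on optimal capital injections. \emph{Insurance Math. Econom.} 82, 1--10. We refer to the version arXiv:1612.06654.
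\bibitem{elk} El Karoui, N. (1981). Les aspects probabilistes du contr\^ole stochastique. \emph{Lecture Notes in Math.} 876, Springer, 73--238.
\bibitem{ks} Karatzas, I. and Shreve, S.E. (1984). Connections between optimal stopping and singular stochastic control I. Monotone follower problems. \emph{SIAM J. Control Optim.} 22, 856--877.
\bibitem{kq} Kobylanski, M. and Quenez, M.-C. (2012). Optimal stopping time problem in a general framework. \emph{Electron. J. Probab.} 17, no.~72.
\bibitem{meyer} Meyer, P.-A. (1978). Convergence faible et compacit\'e des temps d'arr\^et d'apr\`es Baxter et Chacon. \emph{S\'eminaire de Probabilit\'es XII}, Springer, 411--423.
\bibitem{scarf} Scarf, H. (1960). The optimality of $(S,s)$ policies in the dynamic inventory problem. In \emph{Mathematical Methods in the Social Sciences}, Stanford University Press, 196--202.
\bibitem{sc} Sethi, S.P. and Cheng, F. (1997). Optimality of $(s,S)$ policies in inventory models with Markovian demand. \emph{Oper. Res.} 45, 931--939.
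\bibitem{sion} Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8, 171--176.
\bibitem{veinott} Veinott, A.F. (1966). On the optimality of $(s,S)$ inventory policies: new conditions and a new proof. \emph{SIAM J. Appl. Math.} 14, 1067--1083.
\bibitem{xxz} Xu, R., Xu, Z.Q. and Zhang, X. (2026). Optimal dividends and proactive capital injection over a finite horizon. arXiv:2610.29085.
\bibitem{yam} Yamazaki, K. (2017). Inventory control for spectrally positive L\'evy demand processes. \emph{Math. Oper. Res.} 42, 212--237.
\end{thebibliography}

\end{document}
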